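# Convergence and Divergence in Batch Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch temporal difference (TD) learning estimates a value function by replaying a fixed set of episodes. Pavse, Durugkar, Hanna and Stone (2020) proposed a variant, PSEC-TD(0), that corrects for sampling error in the observed actions. Their main theorem asserts that it converges on every batch whose state features are linearly independent. **That theorem is false as stated, so it cannot be proved at full strength.** We give an on-policy batch with two non-terminal states on which PSEC-TD(0) diverges for every step-size. We then give a short argument, with no eigenvalues and an explicit step-size, for what is true. It proves their two TD(0) theorems at full strength, their main theorem for tabular features, and their main theorem for all batches and independent features once the states are reweighted. Finally, we determine exactly the batches on which the unmodified algorithm converges for all independent features.

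## 1. Introduction

Many reinforcement learning methods depend on estimating the value function of a policy from limited data. TD learning (Sutton, 1988) is a standard way to do so. When TD(0) is replayed on a fixed batch with linearly independent state features, it finds the value function of the empirical model of that batch, known as the *certainty-equivalence estimate* (CEE).

Pavse et al. (2020) pointed out that this model uses the observed action frequencies even when the true action probabilities are known. Their *policy sampling error corrected* TD(0), or PSEC-TD(0), restores the true probabilities by importance sampling. They state three convergence theorems. The first two concern TD(0). The third, their main theorem, concerns PSEC-TD(0).

In this work, we look for the simplest reason that these algorithms converge. For TD(0), the reason is that a batch cannot enter a non-terminal state more often than it leaves it. Reweighting the actions can destroy this property. Suppose that an action of probability $1/2$ leads from $s_1$ to $s_2$, but was taken only twice in 55 visits to $s_1$. PSEC gives those two transitions a total weight of $27.5$, while the updates at $s_2$ still have total weight $2$. With suitable features, this imbalance causes divergence.

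We make four contributions:

1. A short proof of a convergence theorem for *balanced* state weights. It contains Theorems 1 and 2 of Pavse et al., including the undiscounted case.
2. A counterexample to their Theorem 3.
3. A reweighting of the states under which the full conclusion of their Theorem 3 holds, with the same hypotheses and the same limit.
4. An exact condition on the batch for the unmodified algorithm, together with guarantees for orthogonal features and for large batches.

## 2. Background

This section fixes notation and writes both algorithms as a single iteration.

### 2.1 Notation and Definitions

We consider a finite episodic Markov decision process (MDP) with discount factor $\gamma\in[0,1]$ and evaluation policy $\pi_e$. A batch $\mathcal D$ is a finite collection of episodes, each ending in a terminal state. We use the following notation.

- $\widehat{\mathcal N}$ is the set of non-terminal states in $\mathcal D$, and $d(s)$ is the number of visits to $s$.
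- $\widehat{\mathcal A}_s$ is the set of actions observed in $s$.
- $\hat\pi(a|s)$ and $\widehat P(s'|s,a)$ are empirical frequencies, and $\bar R(s,a)$ is the mean observed reward.
- $\mathbf x(s)$ is the feature vector of $s$, and $\|\cdot\|$ is the Euclidean norm.

Features are *independent* if the vectors $\mathbf x(s)$, $s\in\widehat{\mathcal N}$, are linearly independent. A weight vector $\mathbf w_n$ gives the predictions $v_n(s)=\mathbf w_n^T\mathbf x(s)$ on $\widehat{\mathcal N}$.

As in the proofs of Pavse et al., $\hat\pi$ is count-based and all value functions are zero at terminal states. We assume $\pi_e(a|s)>0$ for every observed pair $(s,a)$. This is automatic in their on-policy setting.

### 2.2 Batch Value Prediction

For $\pi\in\{\hat\pi,\pi_e\}$ and $s,s'\in\widehat{\mathcal N}$, let

$$
U_\pi(s,s')=\sum_{a\in\widehat{\mathcal A}_s}\pi(a|s)\widehat P(s'|s,a),
\qquad
b_\pi(s)=\sum_{a\in\widehat{\mathcal A}_s}\pi(a|s)\bar R(s,a).
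$$

The matrix $U_\pi$ is nonnegative, and its row sums are at most one.

**Definition 1 (Certainty-Equivalence Estimate).** The CEE for $\pi$ is the solution $v^*$ of

$$
v^*=b_\pi+\gamma U_\pi v^*. \tag{1}
$$

Appendix A shows that this solution exists and is unique. For $\pi=\hat\pi$, it is both the MRP-CEE and the MDP-CEE of Pavse et al. For $\pi=\pi_e$, it is their PSEC-MDP-CEE.

### 2.3 Batch Linear TD(0) and PSEC-TD(0)

One pass through the batch performs the update

$$
\mathbf w_{n+1}=\mathbf w_n+\alpha\sum_{(s,a,r,s')\in\mathcal D}
\left[\frac{\pi(a|s)}{\hat\pi(a|s)}\bigl(r+\gamma v_n(s')\bigr)-v_n(s)\right]\mathbf x(s). \tag{2}
$$

The choice $\pi=\hat\pi$ gives TD(0), and $\pi=\pi_e$ gives PSEC-TD(0). The pair $(s,a)$ occurs $d(s)\hat\pi(a|s)$ times, so (2) is the case $m=d$ of

$$
\mathbf w_{n+1}=\mathbf w_n+\alpha\sum_{s\in\widehat{\mathcal N}} m(s)\,
\bigl[b_\pi+\gamma U_\pi v_n-v_n\bigr](s)\,\mathbf x(s). \tag{3}
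$$

**Definition 2 (Convergence).** For a given batch and features, iteration (3) *converges* if there is an $\epsilon>0$ such that $v_n\to v^*$ for every $\alpha\in(0,\epsilon)$ and every $\mathbf w_0$.

In these terms, Theorems 1 and 2 of Pavse et al. say that TD(0) converges on every batch with independent features. Their Theorem 3 says the same of PSEC-TD(0).

## 3. Convergence of Batch Linear TD(0)

In this section, we isolate the property of the visit counts that makes TD(0) converge.

**Definition 3 (Balanced Weights).** Positive weights $m$ on $\widehat{\mathcal N}$ are *balanced for $\pi$* if

$$
\gamma^2\sum_s m(s)U_\pi(s,s')\le m(s')\qquad\text{for all }s'\in\widehat{\mathcal N}.
$$

**Theorem 1 (Balanced Convergence).** *If the features are independent and $m$ is balanced for $\pi$, then (3) converges, with*

$$
\epsilon=1/\Lambda,\qquad \Lambda=\sum_s m(s)\|\mathbf x(s)\|^2 .
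$$

The proof is in Appendix A. It shows that each pass lowers the squared distance to an exact solution by at least a fixed multiple of the squared Bellman residual. The residual must therefore tend to zero.

For TD(0), the sum $\sum_s d(s)U_{\hat\pi}(s,s')$ counts the transitions into $s'$. Each of them is a visit to $s'$, so the sum is at most $d(s')$. Thus $d$ is balanced for $\hat\pi$, and Theorem 1 gives both TD(0) theorems of Pavse et al.

**Theorem 2 (TD(0) Convergence).** *On every batch with independent features, TD(0) converges to the CEE for $\hat\pi$, with*

$$
\epsilon=\epsilon_{\mathcal D}:=\Bigl(\sum_s d(s)\|\mathbf x(s)\|^2\Bigr)^{-1}.
$$

## 4. Batch Linear PSEC-TD(0)

PSEC-TD(0) replaces $U_{\hat\pi}$ by $U_{\pi_e}$ but keeps the weights $d$, which need no longer be balanced. This section works out the consequences. We write

$$
A=\operatorname{diag}(d)\,(I-\gamma U_{\pi_e}).
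$$

### 4.1 Divergence of Batch Linear PSEC-TD(0)

Consider a deterministic MDP with non-terminal states $s_1,s_2$ and actions $a_1,a_2$. Episodes start in $s_1$. There, $a_1$ leads to $s_2$ and $a_2$ ends the episode. In $s_2$, both actions end the episode. Every reward is $1$, and $\pi_e$ is uniform.

Fix any $\gamma\in(0,1]$ and an integer $N>2+32/\gamma^2$. Take the independent features

$$
\mathbf x(s_1)=(1,0)^T,\qquad \mathbf x(s_2)=(4/\gamma,\,1)^T,
$$

and the following batch, which has positive probability under $\pi_e$.

| Episode | Copies |
|---|---|
| $s_1,a_2$, end | $N-2$ |
| $s_1,a_1,s_2,a_1$, end | $1$ |
| $s_1,a_1,s_2,a_2$, end | $1$ |

**Theorem 3 (PSEC-TD(0) Divergence).** *On this batch, the predictions of PSEC-TD(0) satisfy $\|v_n\|\to\infty$ for every $\alpha>0$ and every initialization with $v_0\ne v^*$. This includes $\mathbf w_0=0$.*

The proof is in Appendix B.

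The example does not rely on missing actions, since both actions are observed in both states. The importance weights at each state $s$ therefore sum to $d(s)$. As a result, the variant that applies the weight to the whole TD error makes the same updates and also diverges.

The gap in the original proof is in Appendix E.1 of Pavse et al., which reuses their stability argument for TD(0). That argument needs the identity $d^T(I-U_{\hat\pi})=\nu^T$, where $\nu(s)$ counts the episodes that start in $s$. The identity can fail when $U_{\pi_e}$ replaces $U_{\hat\pi}$. In our example, the $s_2$ entry of $d^T(I-U_{\pi_e})$ is $2-N/2<0$.

### 4.2 Convergence with Corrected State Weights

The missing identity can be restored by correcting the state counts along with the action counts.

**Definition 4 (State-Corrected PSEC-TD(0)).** Let $m^T=\nu^T(I-U_{\pi_e})^{-1}$. State-corrected PSEC-TD(0) multiplies each summand of the PSEC update (2) by $m(s)/d(s)$. Equivalently, it is iteration (3) with this $m$ and $\pi=\pi_e$.

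These weights are the expected visit counts of $\pi_e$ in the empirical model. They equal $d$ when $\hat\pi=\pi_e$.

**Theorem 4 (State-Corrected PSEC-TD(0) Convergence).** *On every batch, these weights are well defined, positive and balanced for $\pi_e$. Hence, for all independent features, state-corrected PSEC-TD(0) converges to the PSEC-MDP-CEE, with $\epsilon=1/\Lambda$.*

The proof is in Appendix C.

### 4.3 Convergence of the Unmodified Algorithm

We now identify the batches for which the original claim holds.

**Theorem 5 (Exact Condition for PSEC-TD(0)).** *For any batch, the following are equivalent:*

1. *PSEC-TD(0) converges for every choice of independent features.*
2. *$f^TAf\ge0$ for every real vector $f$.*

*If the second condition fails, there are independent features such that, for every $\alpha>0$, some initialization gives unbounded predictions.*

The proof is in Appendix D. Our last result gives conditions that are easier to recognize.

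**Theorem 6 (Sufficient Conditions for PSEC-TD(0)).**

*(a) On every batch with nonzero, pairwise orthogonal features, PSEC-TD(0) converges with $\epsilon=\epsilon_{\mathcal D}$.*

*(b) If $\gamma^2\pi_e(a|s)\le\hat\pi(a|s)$ for all observed pairs, it converges with $\epsilon=\epsilon_{\mathcal D}$ for all independent features.*

*(c) Suppose episodes are drawn i.i.d. under $\pi_e$ and have finite expected length. Almost surely, for all sufficiently large $K$, it converges on the first $K$ episodes for all independent features.*

The proof is in Appendix E. Part (a) covers tabular features, which Pavse et al. use in their Gridworld experiments.

## 5. Related Work

In this section, we discuss the earlier convergence proofs and instability results on which we build.

The TD(0) proof of Pavse et al. extends that of Sutton (1988). It unrolls the iteration, proves positive definiteness by diagonal dominance, locates the complex eigenvalues of a matrix product, and chooses the step-size from those eigenvalues. The proof of Theorem 1 needs none of these steps.

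The closest argument to ours is the analysis of mean-path TD by Bhandari et al. (2018), which also expands the squared distance to a solution. Both arguments rest on the non-expansion inequality of Tsitsiklis and Van Roy (1997). Bhandari et al. work with a stationary distribution and $\gamma<1$. They measure progress by $(1-\gamma)$ times the squared value error, which gives nothing at $\gamma=1$. Liu and Olshevsky (2021) sharpen that bound using a Dirichlet form.

We measure progress by the squared Bellman residual. The same quantity bounds the squared length of the step, so one calculation covers every $\gamma\in[0,1]$. This device is standard for non-expansive maps (Browder and Petryshyn, 1967), and Byrne (2002) uses similar reasoning through a linear map. Step-size ranges that do not shrink as $\gamma\to1$ are also known for discounted TD with i.i.d. samples; see Kobeissi and Berthier (2026).

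Off-policy divergence is classical (Baird, 1995), and our example adapts the two-state mechanism of Tsitsiklis and Van Roy (1996). What it adds is that PSEC can create the required imbalance from complete on-policy episodes. Che et al. (2024) and Wu et al. (2025) study convergence and divergence of TD with linearly independent feature vectors. Theorem 5 is a case of the theory of $H$-stable matrices (Ostrowski and Schneider, 1962; Carlson, 1968). We prove it directly, by combining Sutton's eigenvector calculation with the sign pattern of $A$.

Stabilizing TD by reweighting states is the idea behind emphatic TD (Sutton et al., 2016) and the method of Hallak and Mannor (2017). Pavse et al. themselves suggest emphatic TD for the off-policy case, and Definition 4 is a batch form of this idea. Theorem 6(c) uses the fact that positive definiteness survives a small change of distribution, which Jiang et al. (2021) also use.

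## 6. Summary and Discussion

Batch TD(0) converges because visit counts are balanced, and a short calculation turns this fact into a proof. PSEC-TD(0) can lose balance even on-policy, and the main theorem of Pavse et al. fails as a result. Its conclusion remains true for tabular features and for sufficiently large on-policy batches. It holds on every batch after the state weights are corrected.

Our results have two limitations. First, computing the corrected weights means solving a linear system as large as (1), so Theorem 4 does not offer a faster way to find the CEE. Second, we treat only count-based policy estimates and linear value functions. Nothing here contradicts the experiments of Pavse et al. Whether inexpensive approximate state weights can stabilize PSEC in their neural network setting is a question for future work.

## Appendix A. Convergence under Balanced Weights

*Proof of Theorem 1.* Write $U=U_\pi$, $\langle f,g\rangle_m=\sum_s m(s)f(s)g(s)$ and $\|f\|_m^2=\langle f,f\rangle_m$.

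**The fixed point.** Suppose $f=\gamma Uf$ and $M=\max|f|>0$. Each $f(s)$ is $\gamma$ times a combination of the values at the observed successors of $s$, with positive coefficients of sum at most one. So if $|f(s)|=M$, then $|f|=M$ at every observed successor of $s$. Following an episode from $s$ to its terminal state, where $f=0$, gives a contradiction.

Hence $I-\gamma U$ is invertible for every $\gamma\in[0,1]$, and (1) has a unique solution $v^*$. By independence, some $\mathbf w^*$ has predictions $v^*$.

**The inequality.** For any $f$, Cauchy–Schwarz in each row of $U$ and then balance give

$$
\|\gamma Uf\|_m^2\le\gamma^2\sum_{s,s'}m(s)U(s,s')f(s')^2\le\|f\|_m^2 .
$$

With $\delta=f-\gamma Uf$, this says $\|f-\delta\|_m^2\le\|f\|_m^2$, that is,

$$
2\langle f,\delta\rangle_m\ge\|\delta\|_m^2. \tag{4}
$$

**The descent.** Let $f_n=v_n-v^*$ and $\delta_n=f_n-\gamma Uf_n$. By (1), the update (3) is

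$$
\mathbf w_{n+1}=\mathbf w_n-\alpha\mathbf g_n,\qquad \mathbf g_n=\sum_s m(s)\delta_n(s)\mathbf x(s).
$$

We have $(\mathbf w_n-\mathbf w^*)^T\mathbf g_n=\langle f_n,\delta_n\rangle_m$, and Cauchy–Schwarz gives $\|\mathbf g_n\|^2\le\Lambda\|\delta_n\|_m^2$. Expanding the square and using (4),

$$
\|\mathbf w_{n+1}-\mathbf w^*\|^2\le\|\mathbf w_n-\mathbf w^*\|^2-\alpha(1-\alpha\Lambda)\|\delta_n\|_m^2 .
$$

For $0<\alpha<1/\Lambda$, summing over $n$ shows that $\sum_n\|\delta_n\|_m^2<\infty$. Thus $\delta_n\to0$, and $f_n=(I-\gamma U)^{-1}\delta_n\to0$. ∎

## Appendix B. Divergence on an On-Policy Batch

For any batch, let $G(s,s')=\mathbf x(s)^T\mathbf x(s')$ be the Gram matrix of the features. Taking inner products of (3) with each feature vector shows that the PSEC-TD(0) error $f_n=v_n-v^*$ satisfies

$$
f_{n+1}=(I-\alpha GA)f_n. \tag{5}
$$

*Proof of Theorem 3.* Here $d=(N,2)^T$, and the only nonzero entry of $U_{\pi_e}$ is $U_{\pi_e}(s_1,s_2)=1/2$. Therefore

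$$
G=\begin{pmatrix}1&4/\gamma\\ 4/\gamma&1+16/\gamma^2\end{pmatrix},
\qquad
A=\begin{pmatrix}N&-\gamma N/2\\ 0&2\end{pmatrix},
$$

and

$$
\operatorname{tr}(GA)=2+32/\gamma^2-N<0,\qquad \det(GA)=2N>0 .
$$

Both eigenvalues of $GA$ thus have negative real part. For example, when $\gamma=1$ and $N=55$, they are $-10$ and $-11$.

For every $\alpha>0$, both eigenvalues of $B=I-\alpha GA$ then have modulus greater than one, so $B^{-n}\to0$. Since $\|f_0\|\le\|B^{-n}\|\,\|f_n\|$, we get $\|f_n\|\to\infty$ whenever $f_0\ne0$. Finally, $v^*=(1+\gamma/2,\,1)^T\neq0$, so $\mathbf w_0=0$ gives $f_0\neq0$. ∎

*Remark.* If independence is also required of the terminal state, add a third coordinate and give that state the feature $(0,0,1)^T$. The third weight is never updated. Starting it at zero reproduces the same divergent iteration.

## Appendix C. Convergence of State-Corrected PSEC-TD(0)

*Proof of Theorem 4.* Write $U=U_{\pi_e}$. The first step of Appendix A, which does not use balance, shows that $I-U$ is invertible. Letting $t\uparrow1$ in $(I-tU)^{-1}=\sum_{j\ge0}t^jU^j$ gives

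$$
m^T=\sum_{j\ge0}\nu^TU^j .
$$

Every state in $\widehat{\mathcal N}$ is reached from a start state along observed transitions, and $U$ is positive on those transitions. Hence $m>0$. Also $m^TU=m^T-\nu^T\le m^T$. So $m$ is balanced, and Theorem 1 applies. ∎

## Appendix D. The Exact Condition on the Batch

*Proof of Theorem 5.* For independent features, $G$ is positive definite and $f_0$ in (5) can be any real vector. The matrix $A$ is invertible by Appendix A, and its off-diagonal entries are nonpositive.

**Sufficiency.** Assume $f^TAf\ge0$ for all real $f$. Let $GAy=\lambda y$ with $y$ complex and nonzero. Then $\lambda\ne0$ and

$$
\bar y^TAy=\lambda\,\bar y^TG^{-1}y,\qquad \bar y^TG^{-1}y>0 .
$$

Let $|y|$ be the vector of moduli. Then

$$
\bar y^TAy=|y|^TA|y|+\sum_{s\ne s'}\bigl(-A(s,s')\bigr)\bigl(|\bar y_sy_{s'}|-\bar y_sy_{s'}\bigr).
$$

For any complex $z$, the number $|z|-z$ is either zero or has positive real part. The same is therefore true of every term on the right. Their sum is nonzero, so its real part is positive, and $\operatorname{Re}\lambda>0$.

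Let $\epsilon$ be the minimum of $2\operatorname{Re}\lambda/|\lambda|^2$ over the eigenvalues of $GA$. For $0<\alpha<\epsilon$, every eigenvalue satisfies $|1-\alpha\lambda|<1$. Hence $(I-\alpha GA)^n\to0$.

**Necessity.** Suppose $f^TAf<0$. Take the features to be the columns of $G^{1/2}$, where $G=I+cff^T$ and $c>0$ is so large that

$$
\operatorname{tr}(GA)=\operatorname{tr}A+c\,f^TAf<0 .
$$

These features are independent, and $GA$ has an eigenvalue $\lambda$ with negative real part. Then $|1-\alpha\lambda|>1$ for every $\alpha>0$. Either the real or the imaginary part of a corresponding eigenvector has an unbounded orbit under (5). ∎

## Appendix E. Orthogonal Features, Small Corrections and Large Batches

*Proof of Theorem 6.*

**(a)** With orthogonal features, the PSEC-TD(0) predictions obey

$$
v_{n+1}(s)=v_n(s)+\alpha\, d(s)\|\mathbf x(s)\|^2\,\bigl[b_{\pi_e}+\gamma U_{\pi_e}v_n-v_n\bigr](s).
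$$

Let $m$ be as in Definition 4. The state-corrected algorithm with features $\sqrt{d(s)/m(s)}\,\mathbf x(s)$ obeys the same recursion. It can be started from the same predictions, and it has $1/\Lambda=\epsilon_{\mathcal D}$. Theorem 4 gives the result.

**(b)** The hypothesis gives $\gamma^2U_{\pi_e}\le U_{\hat\pi}$ entrywise. Hence $\gamma^2d^TU_{\pi_e}\le d^TU_{\hat\pi}\le d^T$, and Theorem 1 applies with $m=d$.

**(c)** Let $\bar d(s)$ be the expected number of visits to $s$ in one episode. Let $Q$ be the true transition matrix of $\pi_e$ on the non-terminal states with $\bar d(s)>0$. Almost surely, $\widehat{\mathcal N}$ eventually equals this set. The strong law of large numbers, applied to the counts of the triples $(s,a,s')$, gives $d/K\to\bar d$ and $U_{\pi_e}\to Q$. Thus

$$
A/K\to\bar A:=\operatorname{diag}(\bar d)(I-\gamma Q).
$$

Episodes terminate almost surely from each of these states. So $Q^j\to0$, and $I-\gamma Q$ is invertible. Expected arrivals are at most expected visits, so $\bar d^{\,T}Q\le\bar d^{\,T}$. The derivation of (4) therefore applies to $\bar d$ and $Q$, and gives

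$$
2f^T\bar Af\ge\|(I-\gamma Q)f\|_{\bar d}^2>0\qquad\text{for all }f\ne0 .
$$

Positive definiteness is an open condition, so $A+A^T$ is positive definite for all large $K$. Theorem 5 completes the proof. ∎
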